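\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\title{Controlling weakly interacting swarms towards flocks and mills with a single common force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the planar swarming model with self-propulsion and a pairwise potential when all agents receive the same control force. This force cancels from the equations for the velocity differences, and yet it controls the agents individually. We assume that the control bound exceeds the peak propulsion force, that the interaction vanishes at infinity, and that the first two derivatives of the potential are smaller than a constant which does not depend on the number $N$ of agents. Then any state with pairwise distinct velocities can be steered arbitrarily close to any flock or mill, and exactly to any state with pairwise distinct velocities of size at most $9/10$ of the cruise speed. Moreover, an arbitrarily small and short modification of one fixed signal makes each agent eventually follow its own prescribed slow path, with an error independent of $N$. The controls are open-loop. The proof combines Lie bracket techniques with a hyperbolic attractor that the common force creates in the space of velocities.
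\end{abstract}

\section{Introduction}

Consider $N$ identical agents in the plane, all subject to one and the same force $u(t)\in\R^2$:
\begin{equation}\label{syst}
\begin{split}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=(\alpha-\beta|v_i(t)|^2)v_i(t)-F_i(x(t))+u(t),
\end{split}
\qquad F_i(x)=\frac1N\sum_{j\neq i}\nabla W(x_i-x_j).
\end{equation}
The constants $\alpha,\beta>0$ fix the cruise speed $\sqrt{\alpha/\beta}$, and $W(x)=U(|x|)$ is a radial potential of class $C^2$ on $\R^2$. A control is \emph{admissible} if it is measurable and $|u(t)|\leq M$. We write $z=(x,v)$ for the state, $z_i=(x_i,v_i)\in\R^4$ and $\|z\|=\max_i|z_i|$. The same maximum norm is used for all $N$-tuples, together with the associated operator norm. The open disc of radius $r$ centred at $0$ is $B_r$, and $\Rot_\theta$ is the rotation of angle $\theta$.

The uncontrolled model goes back to \cite{Levine,Dorsogna}. Its best known solutions are \emph{flocks}, in which all agents share a constant velocity of size $\sqrt{\alpha/\beta}$, and \emph{mills}, in which they turn about a fixed centre at a constant angular velocity. Their stability is studied in \cite{ABCV,CHM}.

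Carrillo, Kalise, Rossi and Tr\'elat \cite{CKRT} considered the model with one control $u_i$ per agent, hence $2N$ scalar inputs. For bounded potentials they showed that every state can be brought near a flock if $M$ exceeds the peak propulsion force
\[
M_{\alpha,\beta}=\max_{s\geq0}(\alpha s-\beta s^3)=\sqrt{\frac{4\alpha^3}{27\beta}},
\]
and near any flock or mill if $M$ also exceeds $\sup|U'|$. Their sparse variant acts on one agent at a time, but it still addresses each agent separately and requires $M>NM_{\alpha,\beta}$.

We ask whether the agents need to be addressed at all. \emph{Can a spatially uniform force create a mill, or put each agent at a place of its own?} A negative answer looks likely, since such a force has no torque about the centre of mass. For the Cucker--Smale model with a potential, it has no effect whatever on the relative motion \cite[Lemma 2.5]{HJT}. In \eqref{syst}, however, $w=v_i-v_j$ and $V=(v_i+v_j)/2$ satisfy
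\begin{equation}\label{rel}
\dot w=\Big(\alpha-\frac\beta4|w|^2\Big)w-\beta\big(|V|^2w+2(V\cdot w)V\big)-F_i+F_j .
\end{equation}
The control is absent from this equation, but it moves $V$, and $V$ acts as an anisotropic friction on $w$. Our goal is to show that this effect is enough when the interaction is weak. Two scalar inputs then control all $4N$ coordinates, under the same bound $M>M_{\alpha,\beta}$ as in \cite{CKRT}, and the required weakness does not depend on $N$.

Control by a shared input is known as broadcast or ensemble control, see \cite{SB} for multi-agent examples. Individuals are usually told apart through different parameters \cite{LK,BB} or through a field that varies in space \cite{JCX}. For identical points that do not interact, Agrachev and Sarychev \cite{AS1,AS2} give Lie algebraic criteria for controllability. Agrachev and Letrouit \cite{AL} prove generic controllability of identical interacting particles, in a setting where the interaction law itself is the control and can be reversed. In \eqref{syst} the agents are identical, the field is uniform and bounded, and both the interaction and the dissipative drift are imposed. We know of no earlier controllability result for this system.

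Section \ref{s-main} states the results and outlines the strategy. Section \ref{s-design} studies non-interacting agents and designs four controls that do not depend on $N$. Sections \ref{s-p1} and \ref{s-p2} contain the proofs of the main results.

\section{Main results}\label{s-main}

We call a state \emph{separated} if $v_i\neq v_j$ for all $i\neq j$. Separated states form an open set of full measure. Weakness of the interaction is measured by the condition
\begin{equation}\label{weak}
\sup_{r\geq0}|U'(r)|\leq\eps\sqrt{\alpha^3/\beta},\qquad \sup_{r\geq0}|U''(r)|\leq\eps\alpha^2 .\tag{$\mathbf U_\eps$}
\end{equation}

\subsection{First main result: controllability}

Let $\mathcal A$ be the set of states that lie on a solution of the uncontrolled system defined for all $t\in\R$. It contains all flocks and mills, stable or not, and every periodic motion of the swarm.

\begin{theorem}\label{t1}
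Let $M>M_{\alpha,\beta}$. There exists $\eps>0$, depending only on $M/M_{\alpha,\beta}$, with the following property. For every $N$ and every potential satisfying \eqref{weak} and $\lim_{r\to\infty}U'(r)=0$, an admissible control steers \eqref{syst} in finite time from any separated state
\begin{enumerate}
\item exactly to any separated state with $\max_i|v_i|\leq\frac9{10}\sqrt{\alpha/\beta}$;
\item into any neighbourhood of any point of $\mathcal A$, in particular of any flock or mill.
\end{enumerate}
\end{theorem}

\begin{remark}[The role of the assumptions]
Fix the cruise speed, the ratio $M/M_{\alpha,\beta}$ and any potential allowed in \cite[Theorem 1]{CKRT}. Then \eqref{weak} holds as soon as $\alpha$ exceeds a value independent of $N$. Some condition on the initial state is needed: under a common force, two agents with the same position and velocity never part, and an exact flock keeps its shape forever.
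\end{remark}

Neither the bound on $M$ nor the bound on $U'$ can be removed.

\begin{proposition}\label{p-nec}
If $M\leq M_{\alpha,\beta}$, the first statement of Theorem \ref{t1} fails for $U=0$. Moreover, for $N=2$ there are smooth potentials with $U'$ compactly supported, $\sup|U'|=16\sqrt{\alpha^3/\beta}$ and $\sup|U''|$ arbitrarily small, for which both statements fail for every $M$.
\end{proposition}

The main difficulty in Theorem \ref{t1} is the uniformity of $\eps$. A manoeuvre that steers $N$ non-interacting agents survives a small interaction, but how small depends on $N$ and on the data. We therefore use such a manoeuvre only when the agents are very far apart. Blowing up the swarm for this purpose is an idea of \cite{CKRT}. Here it has to be done without addressing the agents. The strategy is as follows.

\paragraph{Step 1: Reaching an open set.} Small and irregular controls lead from a separated state to all points of an open set. Likewise, a separated target can be reached from all points of an open set.

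\paragraph{Step 2: Blow-up.} We apply a periodic force under which the velocity of a single agent has a Plykin attractor. The open set is stretched in $N$ directions, one for each agent, and this stretching survives weak coupling uniformly in $N$. The force is also designed so that the displacement of an agent over one period depends on where its velocity lies. Some point of the open set then sends each agent near a prescribed position. The same is done backwards in time from the target.

\paragraph{Step 3: Exact connection.} The two resulting states consist of distant agents with nearly the same positions. We join them by a perturbation of the non-interacting system.

\paragraph{Step 4: Reaching flocks and mills.} Every point of $\mathcal A$ is a limit of states that the uncontrolled system reaches from small velocities.

\subsection{Second main result: tracking with a universal signal}

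Step 2 gives a result of its own, which needs no decay of the interaction.

\begin{theorem}\label{t2}
Let $M>M_{\alpha,\beta}$. There exist $\eps,\nu,L>0$ and an eventually periodic admissible control $u_*$ on $[0,\infty)$, all depending only on $\alpha,\beta,M$, with the following property. Take any $N$, any potential satisfying \eqref{weak}, any separated initial state, any $\nu$-Lipschitz curves $y_1,\dots,y_N:[0,\infty)\to\R^2$, and any $\delta>0$. Then there is an admissible control $u$, with $|u-u_*|\leq\delta$ on $[0,\delta]$ and $u=u_*$ on $(\delta,\infty)$, such that
\[
\limsup_{t\to\infty}|x_i(t)-y_i(t)|\leq L,\qquad i=1,\dots,N.
\]
\end{theorem}

All the information about the swarm and its $N$ paths is thus contained in the first instants of the control.

\begin{remark}[Origin of the tools]
Using chaos to amplify small controls and to encode itineraries goes back to \cite{SOGY,HGO}. The persistence of hyperbolicity under weak coupling, uniformly in the number of units, is the basis of the theory of coupled map lattices \cite{BS}. A periodically forced planar system with a Plykin-type attractor was studied numerically in \cite{Kuz}.
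\end{remark}

\section{Non-interacting agents and control design}\label{s-design}

We measure time in units of $1/\alpha$ and velocity in units of $\sqrt{\alpha/\beta}$. From now on,
\[
\alpha=\beta=1,\qquad f(v)=(1-|v|^2)v,\qquad M>\tfrac{2}{3\sqrt3}.
\]
The Hessian of $W$ has eigenvalues $U''(r)$ and $U'(r)/r$, and $U'(0)=0$. Hence \eqref{weak} gives
\begin{equation}\label{Fb}
\|F(x)\|\leq\eps,\qquad\|DF(x)\|\leq2\eps\qquad\text{for all $N$ and $x$.}
\end{equation}
We always take $\eps\leq1/100$. Solutions exist for all positive times, and the flow map of a fixed control is an injective local $C^1$ diffeomorphism.

Two classical theorems will be used. The \emph{disc theorem} \cite[Chap.~8, \S3]{Hirsch} says that two smooth orientation-preserving embeddings $\Phi_0,\Phi_1$ of a closed disc into $\R^2$ satisfy $\Phi_1=\Theta\circ\Phi_0$, where $\Theta$ is the time-one map of a smooth, compactly supported, time-dependent vector field. The \emph{Poincar\'e--Miranda theorem} says that a continuous map from an $n$-cube to $\R^n$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

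Our convention for brackets is $[X,Y]=DY\,X-DX\,Y$. ``Quadratic'' means homogeneous of degree two.

\begin{lemma}\label{l-poly}
Suppose that a Lie algebra of smooth vector fields on $\R^2$ contains all affine fields, a quadratic field with nonzero divergence, and a quadratic field that is not of the form $\ell(v)v$ with $\ell$ linear. Then it contains all polynomial fields.
\end{lemma}

\begin{proof}
Under $\mathfrak{sl}_2$, the quadratic fields split into two irreducible modules of dimensions $2$ and $4$: the fields $\ell(v)v$ and the divergence-free fields. So the algebra contains all quadratic fields. Suppose that it contains all fields of degree $k\geq2$. In coordinates $(p,q)$, for $m+n=k$,
\[
[p^2\partial_p,p^mq^n\partial_q]=m\,p^{m+1}q^n\partial_q,\qquad
[pq\,\partial_q,p^mq^n\partial_q]=(n-1)p^{m+1}q^n\partial_q .
\]
One of the two coefficients is nonzero. We obtain $p^{m+1}q^n\partial_q$ and, by symmetry, $p^mq^{n+1}\partial_p$. The two remaining monomials come from $[q^2\partial_p,pq^{k-1}\partial_q]=q^{k+1}\partial_q-2pq^k\partial_p$ and the symmetric identity.
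\end{proof}

\subsection{Maps generated by a common force}

We write $\langle G,\Phi\rangle$ for a smooth map
\[
(x,v)\mapsto(x+G(v),\Phi(v)),
\]
defined for $x\in\R^2$ and $v$ in an open subset of $\R^2$. Convergence of such maps means $C^1$ convergence of $(G,\Phi)$ on compact subsets of the domain of the limit. Composition is continuous for this convergence.

An admissible control $u$ on a bounded interval defines a flow map $s_u=\langle G_u,\Phi_u\rangle$ of the one-agent system $\dot x=v$, $\dot v=f(v)+u$. These maps form a semigroup $\mathcal S$, which is invariant under conjugation by the rotations $(x,v)\mapsto(\Rot x,\Rot v)$.

\begin{proposition}\label{p-univ}
Let $R>0$, let $\Phi:\overline B_R\to B_1$ be a smooth orientation-preserving embedding, and let $G:\overline B_R\to\R^2$ be smooth. There are admissible controls $u$ for which $(G_u,\Phi_u)$ is arbitrarily close to $(G,\Phi)$ in $C^1(\overline B_R)$.
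\end{proposition}

The proof first treats velocities close to zero. It uses the principle that affine maps and one nonlinear map generate all diffeomorphisms, other forms of which appear in \cite{DC}. The passage from brackets to diffeomorphisms is in the spirit of \cite{AS1,AS2}.

\begin{proof}
For a matrix or a nonzero scalar $A$, put $Z_A(x,v)=(x,Av)$. Call a map $g$ \emph{realizable} if there are $s_\delta\in\mathcal S$ with
\[
Z_\delta^{-1}s_\delta Z_\delta\to g\qquad\text{as }\delta\to0^+ .
\]
Equivalently, on each compact set the $C^1$ distance from $g$ to $Z_\delta^{-1}\mathcal SZ_\delta$ tends to zero. Compositions and limits of realizable maps are realizable, and the convergence of this distance is uniform over compact families of realizable maps.

\medskip\noindent\emph{(a) The maps $(x,v)\mapsto(x+a,Av+b)$ with $\det A>0$ are realizable.}
Let $\mathcal G$ be the closure, in the direct product group $\R^2\times GL_2^+$, of the set of pairs $(G_u(0),D\Phi_u(0))$ with $\Phi_u(0)=0$. If $(a,A)\in\mathcal G$, then $(x+a,Av)$ is realizable. The set $\mathcal G$ is a semigroup, invariant under $(a,A)\mapsto(\Rot a,\Rot A\Rot^{-1})$. Taking $u=0$ shows that it contains $(0,e^tI)$ for $t\geq0$.

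Since $s^3-s=2/(3\sqrt3)$ at $s=2/\sqrt3$, we can fix $\bar v=(\bar s,0)$ with $\bar s>2/\sqrt3$ such that $|f|<M$ on the segment $[0,\bar v]$. Any slow enough motion $v(t)$ along this segment is produced by the admissible control $\dot v-f(v)$. Go from $0$ to $\bar v$, wait there for a long time, and come back. As $Df(s,0)=\mathrm{diag}(1-3s^2,1-s^2)$, this gives
\[
(a_0,A_0)\in\mathcal G,\qquad a_0\neq0,\qquad A_0=\mathrm{diag}(\lambda_1,\lambda_2),\qquad0<\lambda_1<\lambda_2<1 .
\]

We claim that $\mathcal G_1=\mathcal G\cap(\R^2\times SL_2)$ is a group. Let $(a,A)\in\mathcal G_1$. The function $\mathrm{tr}(A\Rot)$ vanishes at two opposite rotations, so it vanishes at some $\Rot\neq I$. Then $(A\Rot)^4=I$, and
\[
\prod_{k=0}^{n-1}(\Rot^ka,\Rot^kA\Rot^{-k})=\big((I-\Rot^n)(I-\Rot)^{-1}a,\ (A\Rot)^n\Rot^{-n}\big).
\]
This tends to the identity along positive multiples $n$ of $4$ with $\Rot^n\to I$. Dropping the first factor, we get $(a,A)^{-1}\in\mathcal G_1$, which proves the claim.

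Let $A_1=A_0/\sqrt{\det A_0}$. The group $\mathcal G_1$ contains $(\pm a_0,A_1)$, hence $(2a_0,I)$ and $(0,A_1^2)$. The rotated copies of the first element generate $\R^2\times\{I\}$. The closed subgroup $\{A:(0,A)\in\mathcal G_1\}$ contains the curve $A_1^{-2}\Rot_\theta A_1^2\Rot_{-\theta}$, whose tangent at $\theta=0$ is not antisymmetric. Its Lie algebra is invariant under conjugation by rotations. It therefore contains the traceless symmetric matrices, and so it is $\mathfrak{sl}_2$. Thus $\mathcal G_1=\R^2\times SL_2$. Since $\det A_0<1$ and $(0,e^tI)\in\mathcal G$ for $t\geq0$, we obtain $\mathcal G=\R^2\times GL_2^+$.

Finally, the constant control $\delta b$ on $[0,1]$ realizes $(x,ev+(e-1)b)$. This supplies the translations in $v$.

\medskip\noindent\emph{(b) Passing between small and finite velocities.}
Define
\[
\psi(v)=\frac{v}{\sqrt{1+|v|^2}},\qquad\Psi=\Big\langle\frac{\operatorname{arsinh}|v|}{|v|}\,v,\ \psi\Big\rangle .
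\]
The uncontrolled flow $s^t$ satisfies $s^t\Psi=\Psi Z_{e^t}$, as one checks by differentiation. With $e^t=1/\delta$, it follows that
\begin{equation}\label{out}
s^tZ_\delta=\Psi\circ(Z_\delta^{-1}\Psi^{-1}Z_\delta)\to\Psi\qquad\text{as }\delta\to0 .
\end{equation}
For the opposite direction, we construct $H=\langle G_H,\Phi_H\rangle$, with $\Phi_H$ an orientation-preserving embedding of $B_{R+1}$, and $s_\delta\in\mathcal S$ such that
\begin{equation}\label{in}
Z_\delta^{-1}s_\delta\to H\qquad\text{as }\delta\to0.
\end{equation}

By (a), some $\Phi_u$ fixes $0$ and has derivative there close to $\frac12\Rot_{\pi/4}$. Compose $s_u$ with its conjugate by the rotation of angle $\pi$. We obtain $c=\langle G_c,\Phi_c\rangle\in\mathcal S$ with $G_c(0)=\Phi_c(0)=0$, such that $A=D\Phi_c(0)$ has non-real eigenvalues of modulus $\lambda<1$. In particular, $\{\lambda^{-n}A^n:n\in\mathbb Z\}$ is relatively compact in $GL_2^+$.

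We now follow Koenigs' linearization argument. By Taylor's formula,
\[
c_n:=Z_A^{-n-1}cZ_A^n=\id+O(\lambda^n)\quad\text{in }C^k(\overline B_2),\text{ for every }k.
\]
For a large fixed $m$, the compositions $c_{n-1}\cdots c_m=Z_A^{-n}c^{n-m}Z_A^m$ therefore converge in $C^\infty(\overline B_1)$ to a map that is $C^1$ close to the identity. Hence $Z_A^{-n}c^n$ converges on a neighbourhood $O$ of $v=0$, and the velocity part of the limit is an orientation-preserving embedding.

Next, for $w=v-\bar v$,
\begin{align*}
w\cdot(f(v)-f(\bar v))&=(1-|\bar v|^2)|w|^2+\tfrac14(\bar v\cdot w)^2-\big(|w|^2+\tfrac32\bar v\cdot w\big)^2\\
&\leq\big(1-\tfrac34|\bar v|^2\big)|w|^2 .
\end{align*}
The last coefficient is negative, so the constant control $-f(\bar v)$ contracts $B_{R+1}$ towards $\bar v$. Following it by the control that takes $\bar v$ to $0$, we get $s\in\mathcal S$ sending $B_{R+1}$ into $O$. Put $H=\lim Z_A^{-n}c^ns$. Given $\delta$, choose $n$ with $\lambda^{n+1}<\delta\leq\lambda^n$. The matrices $\delta A^{-n}$ stay in a compact subset of $GL_2^+$. By (a), there are $s'_\delta\in\mathcal S$ with $Z_\delta^{-1}s'_\delta Z_\delta-Z_{\delta A^{-n}}\to0$. Then $s_\delta=s'_\delta c^ns$ satisfies \eqref{in}.

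\medskip\noindent\emph{(c) Flows of vector fields.}
Let $\mathcal L$ be the set of smooth fields $Y=(a(v),b(v))$ on $\R^2\times\R^2$ such that $e^{tY}$, on its maximal domain, is realizable for all $t\in\R$. Suppose that realizable maps $g_t$ satisfy $(g_t-\id)/t\to Y$ as $t\to0^+$. Then $(g_{t/n})^n\to e^{tY}$ for $t>0$, by the convergence of consistent one-step schemes for the equation and its variational equation. Applied to products and commutators of flows, this shows that $\mathcal L$ is a Lie algebra. It is also closed under limits.

By (a) and the symmetry of $\mathcal S$, conjugation by $(x,v)\mapsto(\Rot x,v)$ preserves realizability. Hence
\begin{equation}\label{rot}
(a,b)\in\mathcal L\quad\Longrightarrow\quad(\Rot a,b)\in\mathcal L .
\end{equation}
By \eqref{out} and \eqref{in}, the globally defined map $H\circ\Psi=\langle\tilde G,\tilde\Phi\rangle$ is realizable. By (a), for each $v_0$ so is
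\[
\big\langle\tilde G(v_0+\cdot)-\tilde G(v_0),\ D\tilde\Phi(v_0)^{-1}(\tilde\Phi(v_0+\cdot)-\tilde\Phi(v_0))\big\rangle .
\]
Conjugating this map by $Z_t$, for small $t$ of either sign, gives $\id+t(K_{v_0}v,Q_{v_0}(v))+O(t^2)$, where
\[
K_{v_0}=D\tilde G(v_0),\qquad Q_{v_0}(v)=\tfrac12D\tilde\Phi(v_0)^{-1}D^2\tilde\Phi(v_0)(v,v).
\]
So $(K_{v_0}v,Q_{v_0})\in\mathcal L$. By \eqref{rot} with $\Rot=-I$, both $(K_{v_0}v,0)$ and $(0,Q_{v_0})$ belong to $\mathcal L$. We make three observations.
\begin{itemize}
\item The map $\tilde\Phi=\Phi_H\circ\psi$ is injective with bounded image, so its Jacobian is not constant. Since $\operatorname{div}Q_{v_0}(v)=\nabla\log\det D\tilde\Phi(v_0)\cdot v$, some $Q_{v_0}$ has nonzero divergence.
\item Some $Q_{v_0}$ is not of the form $\ell(v)v$. Otherwise $\tilde\Phi$ would map each line of unit direction $e$ onto a curve of zero curvature, which must be the open segment with ends $\Phi_H(\pm e)$. Parallel lines would then have the same image.
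\item The function $\tilde G$ is the sum of $v\operatorname{arsinh}|v|/|v|$ and a bounded function. It is not constant, so some $K_{v_0}$ is nonzero.
\end{itemize}
By Lemma \ref{l-poly}, $(0,b)\in\mathcal L$ for every polynomial field $b$. Its bracket with $(K_{v_0}v,0)$ is $(K_{v_0}b,0)$, and \eqref{rot} then gives $(a,0)$ for every polynomial $a$. By density, $\mathcal L$ contains all smooth fields $(a(v),b(v))$. Approximating time-dependent fields by piecewise constant ones, we conclude that $\langle G',\Theta\rangle$ is realizable for every smooth $G'$ and every $\Theta$ as in the disc theorem.

\medskip\noindent\emph{(d) Conclusion.}
Choose $\Theta$ with $\Theta\circ\Phi_H=\psi^{-1}\circ\Phi$ on $\overline B_R$. Then choose $G'$ such that $\Psi\circ\langle G',\Theta\rangle\circ H=\langle G,\Phi\rangle$ on $\overline B_R$. Approximate the three factors using \eqref{out}, (c) and \eqref{in}. In the product the maps $Z_\delta$ cancel, and an element of $\mathcal S$ remains.
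\end{proof}

\subsection{A hyperbolic map and its perturbations}\label{s-hyp}

We now choose the map that the periodic signal will generate. Its displacement part is based on the finite horizon property of the triangular Lorentz gas.

\begin{lemma}\label{l-pattern}
There is a smooth Lipschitz function $G_0:\R^2\to\R^2$ that takes each of the four values $(\pm1,\pm1)$ on every segment of length $1$.
\end{lemma}

\begin{proof}
Let $d$ be the distance to the equilateral triangular lattice of side $1$. A line is either dense modulo the lattice, or parallel to rows of lattice points spaced at most $\sqrt3/2$ apart. So on each line $\inf d\leq\sqrt3/4<0.44$. By compactness of the set of directions and of base points modulo the lattice, there is $l\geq1$ such that each segment of length $l$ has a point with $d<0.44$. It also has a point with $d\geq1/2$, because the open discs of radius $1/2$ about the lattice points are disjoint. Take $G_0(y)=\gamma(d(ly))$, where $\gamma$ is smooth, compactly supported in $(0.44,0.5)$, and takes the four values.
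\end{proof}

Let $C_0\geq1$ be a Lipschitz constant of $G_0$, and set $\mu=8C_0+4$.

For the velocity part we use Plykin's attractor \cite{Plykin}, \cite[\S17.2]{KH}, in the following form. \emph{There are a smooth orientation-preserving diffeomorphism $P$ of $\R^2$ and a nonempty compact invariant set $\Lambda$ with these properties. Over $\Lambda$, there is a continuous invariant splitting into a uniformly expanded line $E^u$ and a uniformly contracted line $E^s$. The set $\Lambda$ has arbitrarily small open neighbourhoods $\cN$ with $P(\overline\cN)\subset\cN$.} One obtains this from the example on the sphere by removing a repelling fixed point and, if necessary, squaring the map.

By the disc theorem and a rescaling, we may assume that $\Lambda\subset B_{1/2}$ and that $P=\id$ outside $B_{1/2}$. Extend $E^u$ to a continuous line field near $\Lambda$. In the orthogonal splitting $E^u\oplus(E^u)^\perp$, the matrix of $DP$ on $\Lambda$ is upper triangular, and its second diagonal entry is the action on $\R^2/E^u\simeq E^s$. Replacing $P$ by an iterate, we assume that the first diagonal entry has modulus at least $\mu+3$ and the second at most $1/2$. Fix $\kappa>0$ with $8C_0\kappa\leq1$ and $\kappa\sup|DP|\leq1$. For $r_0>0$ define
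\begin{equation}\label{gate}
h=8\kappa r_0,\qquad\eta=h/4,\qquad g=\langle hG_0(\cdot/r_0),P\rangle .
\end{equation}
The derivative of $hG_0(\cdot/r_0)$ is bounded by $8C_0\kappa\leq1$, whatever $r_0$ is.

Let $e(v)\in\R^4$ be either unit vector of $\{0\}\times E^u(v)$. By uniform continuity, we can choose first $\cN\subset B_{1/2}$ and then $r_0\leq1/12$ so that the following holds. Suppose that
\[
v\in\cN,\qquad|w-v|\leq3r_0,\qquad|w'-v|\leq3r_0,\qquad|v'-P(w')|\leq r_0 .
\]
Then $v'\in\cN$, and the blocks of $Dg(x,w)$, as a map from $\R e(v)\oplus e(v)^\perp$ to $\R e(v')\oplus e(v')^\perp$, satisfy
\begin{equation}\label{blocks}
|A_{11}|\geq\mu+2,\qquad\kappa|A_{12}|\leq1,\qquad|A_{21}|\leq(8C_0+1)\kappa,\qquad|A_{22}|\leq2 .
\end{equation}
Note also that $\eta\leq r_0$ and $2\eta\leq\kappa\leq1/8$. None of these constants depends on $N$.

\begin{definition}
A \emph{sheet} of radius $r$ centred at $z=(x,v)\in(\R^2\times\cN)^N$ is the image of a map $\Gamma:[-r,r]^N\to(\R^4)^N$ of the form
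\[
\Gamma_i(\xi)=z_i+\xi_ie(v_i)+\sigma_i(\xi),
\]
where $\sigma_i(\xi)\perp e(v_i)$, $\sigma(0)=0$ and $\|\sigma(\xi)-\sigma(\xi')\|\leq\kappa\|\xi-\xi'\|$.

A $C^1$ map $T:(\R^2\times\overline B_{3/4})^N\to(\R^4)^N$ is a \emph{stretching map} if $T-g^{\times N}$ and its derivative have norm at most $\eta$ everywhere. Here $g^{\times N}(z)=(g(z_1),\dots,g(z_N))$.
\end{definition}

The next lemma is Hadamard's graph transform in the maximum norm.

\begin{lemma}\label{l-sheet}
Let $T$ be a stretching map, let $\Gamma$ parametrize a sheet $S$ of radius $2r\leq2r_0$, and let $\xi^*\in[-r,r]^N$. Then $T(S)$ contains a sheet of radius $4r$ centred at $z'=T(\Gamma(\xi^*))$.
\end{lemma}

\begin{proof}
On $S$, the $i$th velocity is within $3r_0$ of its value $v_i$ at the centre. So $v_i'\in\cN$ and \eqref{blocks} applies. The entry $A_{11}$ has constant sign on the disc of radius $3r_0$ about $v_i$, and we orient $e(v_i')$ to make it positive. Write
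\[
T_i(\Gamma(\xi))=z_i'+\hat\xi_i(\xi)e(v_i')+\hat\sigma_i(\xi),\qquad\hat\sigma_i(\xi)\perp e(v'_i).
\]
Let $\Delta=\|\xi-\xi'\|$, so that $\|\Gamma(\xi)-\Gamma(\xi')\|\leq2\Delta$. Integrate $DT$ along the segment joining these two points. For some numbers $a_i\geq\mu+2$, we get
\begin{align*}
|\hat\xi_i(\xi)-\hat\xi_i(\xi')-a_i(\xi_i-\xi_i')|&\leq(1+2\eta)\Delta\leq2\Delta,\\
|\hat\sigma_i(\xi)-\hat\sigma_i(\xi')|&\leq\big((8C_0+1)\kappa+2\kappa+2\eta\big)\Delta\leq\mu\kappa\Delta .
\end{align*}
The first line gives $\|\hat\xi(\xi)-\hat\xi(\xi')\|\geq\mu\Delta$. So $\hat\xi$ is injective, and $\hat\sigma$ is a $\kappa$-Lipschitz function of $\hat\xi$. It also gives $\pm\hat\xi_i\geq\mu r\geq4r$ on the faces $\xi_i=\xi_i^*\pm r$ of the cube $\xi^*+[-r,r]^N$. By the Poincar\'e--Miranda theorem, the range of $\hat\xi$ contains $[-4r,4r]^N$.
\end{proof}

\begin{lemma}\label{l-track}
Let $T$ be a stretching map and $O$ a nonempty open subset of $(\R^2\times\cN)^N$. Let $y^n\in(\R^2)^N$ satisfy $\|y^{n+1}-y^n\|\leq h/4$ for $n\geq0$. There are sheets $S_n$ of radius at most $2r_0$, with $S_0\subset O$ and $S_{n+1}\subset T(S_n)$, such that for all large $n$:
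\begin{enumerate}
\item every $(x,v)\in S_n$ satisfies $\|x-y^n\|\leq3h$;
\item some $(x,v)\in S_n$ satisfies $|v_i-v_j|\geq r_0/N^2$ for all $i\neq j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $O$ contains a small sheet with $\sigma=0$. By Lemma \ref{l-sheet} with $\xi^*=0$, we can double the radius at each step until we have a sheet of radius $2r_0$.

Suppose that $S_n$ has radius $2r_0$ and centre $(x,v)$. Let $\omega_i\in\{\pm1\}^2$ consist of the signs of the two coordinates of $y_i^n-x_i$. By Lemma \ref{l-pattern}, there is $\xi_i^*\in[-r_0,r_0]$ such that $g$ displaces the point $z_i+\xi_i^*e(v_i)$ by exactly $h\omega_i$. Lemma \ref{l-sheet} gives a sheet $S_{n+1}\subset T(S_n)$ of radius $2r_0$ centred at $(x',v')=T(\Gamma(\xi^*))$. Since $|\sigma_i(\xi^*)|\leq\kappa r_0$,
\[
|x_i'-x_i-h\omega_i|\leq\kappa r_0+hC_0\kappa+\eta\leq\frac h8+\frac h8+\frac h4=\frac h2 .
\]
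Let $d_n$ be the modulus of a given coordinate of $x_i-y_i^n$ at the centre of $S_n$. Then
\[
d_{n+1}\leq|d_n-h|+\tfrac34h\leq\max\big(d_n-\tfrac14h,\ \tfrac74h\big).
\]
So $d_n\leq7h/4$ for large $n$. Positions on $S_n$ are within $2\kappa r_0=h/4$ of those at the centre, and the first statement follows.

Changing only $\xi_i$, by an amount $t$, changes $v_i-v_j$ by at least $(1-2\kappa)|t|\geq|t|/2$. Hence the set where $|v_i-v_j|<r_0/N^2$ fills at most a fraction $1/N^2$ of the cube $[-2r_0,2r_0]^N$. There are fewer than $N^2$ pairs, which proves the second statement.
\end{proof}

\subsection{Four controls independent of the swarm}

Let $T_u$ denote the flow map of the interacting system \eqref{syst} under the control $u$.

\begin{lemma}\label{l-four}
There are admissible controls $u_{\rm in},u_+,u_-,u_{\rm out}$ on bounded intervals and $\eps\in(0,1/100]$, depending only on $M$, such that for every $N$ and every potential satisfying \eqref{weak}:
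\begin{enumerate}
\item $T_{u_{\rm in}}$ maps $(\R^2\times\overline B_2)^N$ into $(\R^2\times\cN)^N$;
\item $T_{u_+}$ and $T_{u_-}^{-1}$ restrict to stretching maps;
\item $T_{u_{\rm out}}^{-1}$ is defined on $(\R^2\times\overline B_{1/2})^N$ and maps it into $(\R^2\times\cN)^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a closed disc $K\subset\cN$ and use Proposition \ref{p-univ}. For $u_{\rm in}$, approximate $\langle0,\Phi\rangle$, where $\Phi$ is a homothety from $\overline B_2$ onto $K$. For $u_\pm$, approximate $g^{\pm1}$ on $\overline B_{9/10}$, a disc that $P$ preserves. For $u_{\rm out}$, approximate $\langle0,\Theta\rangle$ on $\overline B_{9/10}$, where $\Theta$ is a diffeomorphism compactly supported in $B_{9/10}$ with $\Theta(K)=\overline B_{3/4}$. For $u_-$ and $u_{\rm out}$, the inverse function theorem shows that the inverse maps are defined and $C^1$ close to $g$ and $\langle0,\Theta^{-1}\rangle$ on $\overline B_{3/4}$. So we can fix the controls such that the three statements hold for $U=0$, with $\eta/2$ in place of $\eta$ and a compact subset of $\cN$ in place of $\cN$.

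The one-agent trajectories involved, forwards or backwards in time, have durations at most $\tau$ and speeds at most $R$, for some fixed $\tau$ and $R$. Both $f$ and $Df$ are Lipschitz on $\overline B_{R+1}$. Apply Gronwall's lemma in the norm $\|\cdot\|$ to \eqref{syst} and to its variational equation, using \eqref{Fb}. For small $\eps$, the interacting trajectories exist on the same intervals, and the flow maps differ from those for $U=0$ by at most $C(R,\tau)\eps$ in $C^1$. The constant does not depend on $N$, so it suffices to take $\eps$ small.
\end{proof}

This $\eps$ is the one in Theorems \ref{t1} and \ref{t2}.

\section{Proof of Theorem \ref{t1}}\label{s-p1}

Let $\mathcal T$ be the set of states that the uncontrolled system reaches from $(\R^2\times B_{1/2})^N$. It is open and forward invariant. In Steps 1--3 we steer any separated state $z^0$ exactly to any separated state $z^1\in\mathcal T$. Step 4 deduces the theorem.

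\subsection{Proof of Step 1}

Call a control on $[0,\tau]$ \emph{rough} if it takes three non-collinear values, each on a set that meets every subinterval in positive measure. To construct one, choose pairwise disjoint Cantor sets of positive measure, three in each interval with rational ends. Rough controls can be arbitrarily small and short.

\begin{lemma}\label{l-rank}
Let $z(\cdot)$ be a trajectory of \eqref{syst} under a rough control $u$ on $[0,\tau]$, separated at some time. Then the derivative of $z(\tau)$ with respect to $u\in L^\infty$ is onto.
\end{lemma}

\begin{proof}
Otherwise the adjoint system
\[
\dot q=DF(x)^\top p,\qquad\dot p_i=-q_i-Df(v_i)^\top p_i
\]
has a nonzero solution with $\sum_ip_i\equiv0$. For a polynomial field $Y$ on $\R^2$, set
\begin{align*}
\phi_Y&=\sum_ip_i\cdot Y(v_i),\\
\chi_Y&=\sum_i\Big(p_i\cdot\big([f,Y](v_i)-DY(v_i)F_i(x)\big)-q_i\cdot Y(v_i)\Big).
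\end{align*}
These are $C^1$ functions of $(x,v,q,p)$. Write $u=(u^1,u^2)$. Along the trajectory, almost everywhere,
\[
\dot\phi_Y=\chi_Y+\sum_{k=1}^2u^k\phi_{\partial_kY},\qquad
\dot\chi_Y=\gamma_Y+\sum_{k=1}^2u^k\big(\chi_{\partial_kY}+\phi_{[\partial_kf,Y]}\big),
\]
where $\gamma_Y$ is a continuous function of time. If $a,b$ are continuous and $a+u\cdot b=0$ almost everywhere, then roughness forces $a\equiv0$ and $b\equiv0$.

Let $\mathcal Y=\{Y:\phi_Y\equiv0\}$. This space contains the constant fields. If $Y\in\mathcal Y$, the first identity gives $\chi_Y\equiv0$ and $\partial_kY\in\mathcal Y$, hence also $\chi_{\partial_kY}\equiv0$. The second identity then gives $[\partial_kf,Y]\in\mathcal Y$.

The polynomial fields $X$ with $[X,\mathcal Y]\subset\mathcal Y$ therefore form a Lie algebra that contains the constant fields $e_1,e_2$ and the fields $\partial_kf$. It contains
\[
\partial_j\partial_kf=-2(e_je_k^\top+e_ke_j^\top+\delta_{jk}I)v .
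\]
These span the symmetric linear fields, which generate all linear fields. It also contains $e_1-\partial_1f=|v|^2e_1+2(v\cdot e_1)v$, which has divergence $8\,v\cdot e_1$ and is not of the form $\ell(v)v$. By Lemma \ref{l-poly}, it contains every polynomial field $X$. As $[X,e_1]=-\partial_1X$, so does $\mathcal Y$.

The velocities are pairwise distinct on some time interval. By polynomial interpolation, $p=0$ there. Then $q=0$ there too, a contradiction.
\end{proof}

The end-point map is of class $C^1$ in the initial state and the control. So Lemma \ref{l-rank} and the implicit function theorem have two consequences.
\begin{itemize}
\item[(F)] From a separated state, one can reach all points of a nonempty open set, using controls as small and as short as one wishes.
\item[(B)] Every neighbourhood of a separated state contains a nonempty open set, all of whose points can be steered to that state.
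\end{itemize}
For (B), one first solves the system backwards from the given state with a small and short rough control.

When $u=0$ and $|v_i|\geq2$, we have $\frac{d}{dt}|v_i|\leq|v_i|-|v_i|^3+\eps\leq-|v_i|^3/2$. So all speeds are at most $2$ after a time $1/4$ without control. Apply (F) to $z^0$, wait, and apply $u_{\rm in}$. Flow maps are open, so we obtain a nonempty open set $O_+\subset(\R^2\times\cN)^N$ whose points are all reachable from $z^0$.

Apply (B) to $z^1$ inside $\mathcal T$. After shrinking the resulting open set, the uncontrolled flow takes it backwards, in a fixed time, into $(\R^2\times B_{1/2})^N$. Applying $T_{u_{\rm out}}^{-1}$, we obtain a nonempty open set $O_-\subset(\R^2\times\cN)^N$ whose points can all be steered to $z^1$.

\subsection{Proof of Step 2}

For $k\in\mathbb N$, let $X^k$ be the configuration with $X^k_i=(ik,0)$. Apply Lemma \ref{l-track} with the constant sequence $y^n=X^k$, once to $(T_{u_+},O_+)$ and once to $(T_{u_-}^{-1},O_-)$. We obtain a state $z_+^k$ that is reachable from $z^0$, and a state $z_-^k$ that repeated use of $u_-$ brings into $O_-$. Both satisfy
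\[
\|x-X^k\|\leq3h,\qquad\|v\|\leq\tfrac34,\qquad|v_i-v_j|\geq r_0/N^2\quad(i\neq j).
\]
It remains to steer $z_+^k$ to $z_-^k$ for one value of $k$.

\subsection{Proof of Step 3}

Use $x-X^k$ as the position variable. Along a subsequence, $z_\pm^k$ then converge to separated states $\zeta_\pm$ with speeds at most $3/4$. The interaction becomes $F(X^k+\cdot)$, which tends to zero uniformly on bounded sets because $U'(r)\to0$.

Consider first the system with $U=0$. By Lemma \ref{l-rank}, there is an affine family of admissible controls, indexed by $\theta$ near $0\in\R^{4N}$, such that the end point from $\zeta_+$ is a local diffeomorphism in $\theta$. We take the duration so short that the end point $\zeta$ for $\theta=0$ is separated and has speeds below $9/10$. By (B), there is a nonempty open set $O$ of separated states with speeds below $9/10$ that can be steered to $\zeta_-$. Pick $\zeta'\in O$.

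Compactly supported diffeomorphisms of $B_{9/10}$ act transitively on $N$-tuples of distinct points. So there is a map $\langle G,\Phi\rangle$ as in Proposition \ref{p-univ} that sends $\zeta_i$ to $\zeta'_i$ for every $i$. By that proposition, an admissible control takes $\zeta$ into $O$, and it can be continued to reach $\zeta_-$. Append this fixed control to the family. The resulting end-point map $E(\theta)$ is a local diffeomorphism with $E(0)=\zeta_-$.

Now apply the same family of controls to the interacting system, starting from $z_+^k$, and let $E_k(\theta)$ be the end point. The maps $E_k$ are continuous. By Gronwall's lemma, they converge to $E$ uniformly on a small closed ball on which $E$ is a diffeomorphism. For large $k$, the Brouwer degree of $E_k$ at $z_-^k$ equals that of $E$ at $\zeta_-$, which is $\pm1$. So $E_k(\theta)=z_-^k$ for some $\theta$, and $z^0$ is steered exactly to $z^1$.

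\subsection{Proof of Step 4}

Consider the uncontrolled system in backward time $s=-t$, with derivatives denoted by primes. The speed $\rho_i=|v_i|$ satisfies $|\rho_i'-(\rho_i^3-\rho_i)|\leq\eps$. Hence
\begin{equation}\label{speed}
\rho_i'\leq-0.1\quad\text{if }0.5\leq\rho_i\leq0.9,\qquad\rho_i'\geq0.1\,\rho_i^3\quad\text{if }\rho_i\geq1.1 .
\end{equation}
A speed that is at most $0.9$ thus falls below $1/2$ and stays there. So $\mathcal T$ contains all states with $\|v\|\leq9/10$, and the first statement of the theorem is proved.

Since $\mathcal T$ is open and separated states are dense, the second statement follows from the next lemma.

\begin{lemma}
$\mathcal A\subset\overline{\mathcal T}$.
\end{lemma}

\begin{proof}
Let $z\in\mathcal A$. By \eqref{speed}, all speeds along its trajectory are below $1.1$, since otherwise they blow up in finite backward time. The set $\overline{\mathcal T}$ is forward invariant, so we may replace $z$ by an earlier point of its trajectory. We can then split the indices into two sets $I$ and $J$ such that, for all $s\geq0$,
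\[
0.9<\rho_i(s)<1.1\quad(i\in I),\qquad\rho_j(s)<1/2\quad(j\in J).
\]
If $I$ is empty, then $z\in\mathcal T$. Otherwise, for $i\in I$ write $v_i=\rho_in_i$ with $n_i=(\cos\theta_i,\sin\theta_i)$. The backward system reads
\[
x'=-v,\qquad\rho_i'=\rho_i^3-\rho_i+F_i\cdot n_i,\qquad\theta_i'=\frac{F_i\cdot n_i^\perp}{\rho_i},\qquad v_j'=-f(v_j)+F_j .
\]

Fix $S>0$. In the right-hand sides, replace each $\rho_i$, $i\in I$, by the nearest point of $[0.9,1.1]$. Keep the initial values of $x,\theta_i,v_j$ equal to those of $z$, and let $(\rho_i(0))_{i\in I}$ range over $[0.9,1.1]^I$. The solutions exist for all $s\geq0$, with $|v_j|<1/2$. Each $\rho_i$ strictly decreases when it is at most $0.9$ and strictly increases when it is at least $1.1$. By the Poincar\'e--Miranda theorem, one of these solutions has $\rho_i(S)=0.9$ for all $i\in I$. These $\rho_i$ cannot have left $[0.9,1.1]$ before time $S$. So this is a solution of the unmodified system on $[0,S]$, and its initial state $z^S$ belongs to $\mathcal T$.

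Let $\Delta$ denote the difference between this solution and that of $z$. Set
\[
a=\max_{i\in I}|\Delta\rho_i|,\qquad b=\max\Big(\max_{i\in I}|\Delta\theta_i|,\ \max_{j\in J}|\Delta v_j|,\ \tfrac14\|\Delta x\|\Big).
\]
By \eqref{Fb}, $\|\Delta F\|\leq8\eps b$. Moreover $3\rho^2-1\geq1.4$ on $[0.9,1.1]$, and $Df$ is positive definite on $B_{1/2}$. Hence, almost everywhere,
\begin{gather*}
a'\geq1.4a-9\eps b,\qquad|\Delta\theta_i|'\leq10\eps(a+b),\\
|\Delta v_j|'\leq8\eps b,\qquad\|\Delta x\|'\leq a+1.1b .
\end{gather*}
As $\eps\leq1/100$, this gives $b'\leq0.3(a+b)$ and $(a-b)'\geq1.1a-0.4b\geq a-b$. Since $b(0)=0$, we get $a(0)\leq e^{-S}a(S)\leq0.2\,e^{-S}$. Thus $z^S\to z$ as $S\to\infty$.
\end{proof}

\section{Proofs of Theorem \ref{t2} and Proposition \ref{p-nec}}\label{s-p2}

\subsection{Proof of Theorem \ref{t2}}

Let $u_*$ be zero on $[0,1]$, then equal to $u_{\rm in}$ until a time $t_0$, and then the periodic repetition of $u_+$. Let $\tau$ be the duration of $u_+$, and put $t_n=t_0+n\tau$ and $\nu=h/(4\tau)$. We may assume $\delta\leq\min(1/2,M)$.

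As in Step 1, the allowed modifications of $u_*$ on $[0,\delta]$ reach, at time $t_0$, every point of a nonempty open set $O\subset(\R^2\times\cN)^N$. Apply Lemma \ref{l-track} with $T=T_{u_+}$ and $y^n=(y_i(t_n))_i$. The sets
\[
\{z\in S_0:\ T^jz\in S_j\text{ for all }j\leq n\}
\]
are compact, nonempty and decreasing in $n$. Choose a modification that leads to a point of their intersection. Then $|x_i(t_n)-y_i(t_n)|\leq3h$ for all large $n$. After $t_0$ the speeds stay below $2+M$, because $s-s^3+M+\eps<0$ at $s=2+M$. The theorem follows with $L=4h+(2+M)\tau$.

\subsection{Proof of Proposition \ref{p-nec}}

If $U=0$ and $M\leq2/(3\sqrt3)$, then $\frac d{dt}|v_i|\geq|v_i|-|v_i|^3-2/(3\sqrt3)$. The right-hand side vanishes at $|v_i|=1/\sqrt3$. By comparison, a speed above this value stays above it. This proves the first claim.

Now let $N=2$ and let $M$ be arbitrary. Take $U'$ smooth and compactly supported in $(0,\infty)$, with $0\leq U'\leq16$, and with $U'=16$ on an interval $[r_1,r_1+2]$, $r_1\geq1$. For large $r_1$ we can make $U''$ as small as we wish. Write $x_1-x_2=rn$ with $|n|=1$, and $w=v_1-v_2$. Equation \eqref{rel} becomes
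\[
\dot w=\big(1-\tfrac14|w|^2\big)w-\big(|V|^2w+2(V\cdot w)V\big)-U'(r)n .
\]
The bound $|w|\leq5$ is preserved, since $5-125/4+16<0$. Consider
\[
\mathcal E=U(r)+k,\qquad k=\tfrac12|w|^2+\tfrac14|w|\,w\cdot n .
\]
If $\vartheta$ is the angle from $w$ to $n$, then $\nabla_wk=(1+\frac12\cos\vartheta)w+\frac14\sin\vartheta\,w^\perp$. Consequently,
\[
\nabla_wk\cdot\big(|V|^2w+2(V\cdot w)V\big)\geq\big(\tfrac12-\tfrac14\big)|V|^2|w|^2\geq0,\qquad\nabla_wk\cdot n\geq w\cdot n+\tfrac14|w| .
\]
Also $\dot r=w\cdot n$ and $w\cdot\dot n\leq|w|^2/r$. For $r\in[r_1,r_1+2]$ and any control, we obtain
\[
\dot{\mathcal E}\leq|w|\Big(\tfrac32|w|+\tfrac14|w|^2-\tfrac18|w|^3-4\Big)\leq0 .
\]
Crossing this interval outwards increases $U$ by $32$, whereas $0\leq k<19$. So a state with $r<r_1$ and $|w|\leq5$ can never be steered to $r\geq r_1+2$. There are flocks beyond this distance, namely those with $r$ beyond the support of $U'$. There is also a mill, at a root of $rU'(r)=4$. Hence both statements of Theorem \ref{t1} fail.

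\section{Concluding remarks}

For weak interactions, the nonlinearity of the self-propulsion lets one common force replace the $N$ individual forces of \cite{CKRT}, with the same bound and with hypotheses that do not depend on $N$.

Our controls are open-loop and require exact knowledge of the initial state and of the potential. They are sensitive to errors by design, and they do not prevent collisions. We have not estimated $\eps$ or the control time. It would be useful to know how the time and the required precision grow with $N$, and whether small repeated corrections can turn Theorem \ref{t2} into a robust feedback scheme.

Proposition \ref{p-nec} shows that a bound on $U'$ of order $M_{\alpha,\beta}$ is needed, but the optimal constant is unknown. We also do not know whether the bound on $U''$ can be removed, or whether singular repulsive potentials can be allowed.

\end{document}
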